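## AN EXACT LAW OF THE ITERATED LOGARITHM FOR THE ROBBINS–MONRO METHOD WITHOUT DIFFERENTIABILITY AT THE ROOT

Claude

*Autonomous unpublished manuscript*

Suppose that an observation taken at the real level $x$ has distribution function $H(\cdot,x)$, measurable in $x$, with mean $M(x)$ and variance $\sigma^2(x)$. To solve $M(\theta)=\alpha$, Robbins and Monro [1] start from a constant $x_1$ and put
$$x_{n+1}=x_n-a_n(y_n-\alpha),$$
where $y_n$ has the distribution $H(\cdot,x_n)$ given the past. The differences $y_n-M(x_n)$ are the errors. Blum [2] gave conditions for the almost sure convergence $x_n\to\theta$. We take $\alpha=\theta=0$ and $a_n=1/n$; the case $a_n=a/n$ follows on replacing $y_n$ by $ay_n$.

For a convergent process with bounded errors and $M'(0)>1/2$, Major [3] proved that $\limsup\sqrt{n/\log\log n}\,|x_n|$ is bounded by a constant. For finite $M'(0)$ its value $\sigma\sqrt{2/(2M'(0)-1)}$ was found by Gaposhkin and Krasulina [4]; see also [5], [6], and, in several dimensions, [7], [8]. If $M(x)=x/2+O(|x|^{1+\varepsilon})$, the norming becomes $\sqrt{n^{-1}\log n\log\log\log n}$; see the strong approximation of Zhang [9]. These sharp results rest on comparison with a linear recursion. Limit distributions are known for power-like singularities at the root [10], [11], and nonasymptotic bounds of iterated logarithm order are given in [12].

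We shall find the upper limit exactly, without assuming that $M$ has a linear or any other homogeneous principal part. Our conditions are the following.

- (I) $x_n\to0$ with probability 1, the functions $M(x)$ and $\sigma^2(x)$ are continuous at $0$, $M(0)=0$, and $\sigma^2=\sigma^2(0)>0$.
- (II) In a neighbourhood of $0$, either the errors are uniformly bounded, or there are $0<\gamma\le1$ and $p>1+1/\gamma$ such that $|M(x)|\le C|x|^\gamma$ and $\int|y-M(x)|^pH(dy,x)\le C$.
- (III) $\liminf_{x\to0}M(x)/x>0$, and $M(x)\sim m(x)$ as $x\to0$, where $m(0)=0$ and $m(x)+C_0x$ is nondecreasing near $0$ for some $C_0\ge0$.
- (IV) For some $\Lambda>1$,
$$\limsup_{x\to0}\int_x^{\Lambda x}\frac{dz}{M(z)}<2\log\Lambda .$$

Conditions (III) and (IV) hold if $1/2<M'(0)<\infty$. They also hold for every nondecreasing or Lipschitz $M$ with $\liminf M(x)/x>1/2$. Thus $M(x)/x$ may oscillate or be unbounded, $M$ may have jumps accumulating at the root, and the two sides of the root may be unrelated. Even a lower derivative below $1/2$ is possible: the odd function equal to $\frac34 2^{-k}$ on $[2^{-k},2^{-k+1})$ satisfies both conditions and has lower derivative $3/8$.

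Fix a sufficiently small $\delta>0$. Put $m_+(x)=m(x)$, $m_-(x)=-m(-x)$, and for $0\le b\le\delta$ let
$$W_\pm(b)=\inf_f\frac1{2\sigma^2}\int_{-\infty}^0e^t\Big[\big(f'(t)+m_\pm(f(t))\big)^+\Big]^2dt,\qquad W=\min(W_+,W_-).\tag{1}$$
The infimum is over the locally absolutely continuous $f:(-\infty,0]\to[0,\delta]$ which vanish near $-\infty$ and have $f(0)=b$. We shall see that $W$ is continuous and strictly increasing.

**THEOREM 1.** *Assume (I)–(IV). Let $0<b_n\to0$, and suppose that $b_k/b_n\to1$ as $n\to\infty$, $k/n\to1$. Then with probability 1*
$$\limsup_{n\to\infty}\frac{|x_n|}{b_n}=\inf\Big\{L>0:\ \sum_n\frac{e^{-nW(Lb_n)}}{n^2b_n^2}<\infty\Big\},\tag{2}$$
*where $\inf\emptyset=\infty$. Moreover, an exact norming always exists. If*
$$s_n=W^{-1}(1/n),\qquad \tau_n=\sum_{k\le n}(ks_k)^{-2},\tag{3}$$
*then with probability 1*
$$\limsup_{n\to\infty}\frac{|x_n|}{W^{-1}(n^{-1}\log\tau_n)}=1.\tag{4}$$

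Finitely many undefined terms are omitted from the sums. For $b_n=\sqrt{n^{-1}\log\log n}$ the right side of (2) is finite, and it is the exact value of the upper limit estimated in [3]. When this value is zero, (4) gives the true rate. Explicit cases are listed in the Corollary.

The next theorem concerns the boundary of (IV), with no rate assumed for $M(x)/x-1/2$. For $0<|x|\le\delta$ put
$$h(x)=\exp\Big(-\int_x^{\delta\operatorname{sgn}x}\frac{dz}{M(z)}\Big),\qquad A(x)=1+\frac{\sigma^2}2\int_x^{\delta\operatorname{sgn}x}\frac{h(z)}{M(z)^3}\,dz,$$
and let $W_0=h/A$, $W_0(0)=0$.

**THEOREM 2.** *Assume (I) and (II), and let $M$ be continuously differentiable near $0$ with $M'(0)=1/2$. Suppose that $W_0(-x)/W_0(x)$ is bounded away from $0$ and $\infty$, as it is when $M$ is odd. Define $s_n>0$ and $\tau_n$ by (3) with $W_0$ in place of $W$. If $A(0+)=\infty$, then $\tau_n\to\infty$ and with probability 1*
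$$\limsup_{n\to\infty}\frac{nW_0(x_n)}{\log\tau_n}=1.$$
*If $A(0+)<\infty$, then $nW_0(x_n)$ has a finite limit with probability 1.*

The function $W$ is a quasi-potential in the sense of Freidlin and Wentzell [13]. Large deviations for this process go back to Woodroofe [14], and Korostelev [15] used large deviations to study upper functions of stochastic approximation. We could not consult [15], and claim no priority for special cases in which $M$ has a homogeneous principal part. For sums of independent variables, formulas of the type (2) are given by Einmahl and Li [16]. Smoothing of subsolutions (see [17]) and exponential change of measure are standard tools. The main point here is that Lemmas 1 and 3 hold uniformly over all small scales, so that no scaling limit of $M$ is needed.

Dividing $x_n$ and $y_n$ by $\sigma$, we may assume $\sigma=1$. The letters $c,C$ denote positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

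We begin by truncating the errors. By (I) there are constants $\delta_n\downarrow0$ such that almost surely $|x_n|\le\delta_n$ for all large $n$. In the bounded case of (II), let $K_n\ge1$ be a constant bound for the errors. In the moment case let $K_n=n^\mu$, where $1/p<\mu<\gamma/(1+\gamma)$.

If $|x_n|\le\delta_n$, replace the $n$-th error by $0$ when its modulus exceeds $K_n$, and write the result as $e_n+\xi_n$, where $e_n$ is its conditional mean. Otherwise let $e_n=0$ and let $\xi_n$ be an independent random sign. Let $\mathcal F_n$ describe the past up to and including $x_n$, and write $E_n=E(\cdot\mid\mathcal F_n)$. Then, with nonrandom bounds,
$$E_n\xi_n=0,\qquad E_n\xi_n^2=1+o(1),\qquad|\xi_n|\le2K_n,\qquad|e_n|\le Cn^{-1/2-c}.\tag{5}$$
Put
$$x_{n+1}^*=x_n+\Delta_n,\qquad \Delta_n=-\big(M(x_n)+e_n+\xi_n\big)/n .$$
Call the index $n$ *regular* if $|x_n|\le\delta_n$ and $x_n=x_n^*$. By the Borel–Cantelli lemma, almost surely all large indices are regular.

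Statements about $W_+$ carry over to $W_-$ by a change of sign. Let $U(x)=\int_0^xm$. By (III) and the choice of $\delta$, for $0\le x\le y\le\delta$,
$$cx\le m(x)\le m(y)+C_0(y-x)\le Cm(y),\qquad cx^2\le U(x)\le Cxm(x).\tag{6}$$
A function $f$ admitted in (1) will be called a *path*. Its *control* is $u=(f'+m(f))^+$, and its *cost* is $I(f)=\frac12\int e^tu^2dt$.

**LEMMA 1.** *Under (I), (III) and (IV), the function $W_+$ is Lipschitz, $W_+(0)=0$, and almost everywhere*
$$cm\le W_+'\le2m,\qquad W_++\tfrac12W_+'^2\le mW_+'.\tag{7}$$
*Every path satisfies*
$$U(f(0))+\int_{-\infty}^0e^tm(f)^2dt\le CI(f).\tag{8}$$
*Consequently $W_+\asymp U$, and for some $\kappa>0$ each of $W_+,W_-,W$ satisfies*
$$cx^2\le W(x)=o(x),\qquad W(Lx)\ge L^\kappa W(x)\quad(L\ge1,\ Lx\le\delta).\tag{9}$$

PROOF. Shifting and joining paths gives, for $s<0$,
$$e^sW_+(f(s))\le\frac12\int_{-\infty}^se^tu^2dt,\qquad W_+(f(0))\le e^sW_+(f(s))+\frac12\int_s^0e^tu^2dt.\tag{10}$$
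In the second inequality $f$ need only be defined on $[s,0]$. Apply it to the solutions of $f'=\pm m(f)$, which are obtained by inverting $\int dz/m(z)$. This gives
$$0\le W_+(y)-W_+(x)\le2\int_x^ym\qquad(0<x<y).$$
A linear path of unit duration shows that $W_+(0+)=0$. Hence $W_+$ is Lipschitz and $0\le W_+'\le2m$.

Let $W_+$ be differentiable and $m$ continuous at $x$. Use (10) with $f(t)=x+at$, where $a=W_+'(x)-m(x)$, and let $s\uparrow0$. We get $W_++aW_+'\le\frac12W_+'^2$, the second part of (7).

Next we prove (8). By (IV), (6) and the choice of $\delta$, there is $\beta>1/2$ such that $\int_x^ydz/m\le\beta^{-1}\log(y/x)+C$ for $0<x\le y\le\delta$. Therefore
$$g(x)=\min_{x\le y\le\delta}\ y\exp\Big(-\beta\int_x^y\frac{dz}{m(z)}\Big)$$
satisfies $cx\le g(x)\le x$. With $\phi(x)=\exp(-\beta\int_x^\delta dz/m)$ we have $g(x)=\phi(x)\min_{y\ge x}y/\phi(y)$. The last factor is locally Lipschitz and nondecreasing, with derivative at most $1/\phi$. Thus $\beta g/m\le g'\le\beta g/m+1\le C$ almost everywhere.

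Put $S=a(U+Rg^2)$. Since $U\le\frac12m^2+Cx^2$, a large $R$ gives
$$S-mS'\le a\big(U-m^2-(2\beta-1)Rg^2\big)\le-am^2/2.$$
Also $0\le S'\le Cam$. Hence, for a small $a>0$,
$$S-mS'+\tfrac12S'^2\le-am^2/4.$$
On the exceptional null set we define $S'$ by taking $U'=m$ and $g'=\beta g/m$, with $S'(0)=0$. The inequality then holds everywhere. The chain rule for $S(f)$ is unaffected, because $f'=0$ almost everywhere on the preimage of a null set. It follows that
$$\big(e^tS(f)\big)'\le e^t(S-mS'+S'u)\le e^t\big(\tfrac12u^2-\tfrac a4m(f)^2\big),$$
and integration proves (8).

It remains to prove $W_+'\ge cm$. Let $c_1$ be a small constant. Where $W_+\ge c_1m^2$, the second part of (7) gives $W_+'\ge c_1m$.

Suppose instead that $W_+(x)<c_1m(x)^2$. Take $y>x$ close to $x$ and any path to $y$ of cost below $c_1m(x)^2$. Let $s$ be its last time at $x$. By (6), $m(f)\ge c_2m(x)$ on $[s,0]$, so (8) forces $|s|\le1$ if $c_1$ is small. Furthermore $\int_s^0u\ge y-x+c_2m(x)|s|$. By (10) and the Schwarz inequality,
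$$I(f)\ge(1-|s|)W_+(x)+\frac{\big(y-x+c_2m(x)|s|\big)^2}{2e|s|}\ge W_+(x)+\frac{c_2}e\,m(x)(y-x),$$
provided $c_1\le c_2^2/(2e)$. This completes the proof of (7).

Finally, (7) and (8) give $cU\le W_+\le2U$, and then $xW_+'\ge\kappa W_+$ by (6). These imply (9). ∎

The upper estimates in both theorems come from the next lemma. Conditions on second derivatives are understood almost everywhere.

**LEMMA 2.** *Assume (I) and (II). Let $G\in C^1(-\infty,\delta)$ vanish on $(-\infty,0]$, and let $G'$ be positive and locally Lipschitz on $(0,\delta)$. Put $r=MG'-G-\frac12G'^2$, and suppose that for small positive $x,y$:*

- *(a) $G'(x)^2\le Cr(x)$, and $r(x)\le Cr(y)$ if $x\le y$;*
- *(b) $G(x)|G''(y)|\le Cr(x)$ if $|y-x|\le cx$;*
- *(c) $x^{2+o(1)}\le G(x)\le CxG'(x)$ and $xG''(x)\to0$; in the moment case of (II), $|xG''(x)|\le Cx^\gamma$.*

*Let $v_0$ be a large constant, and put $r_n=r(z_n)$, where $nG(z_n)=v_0$. Then there are events $\Omega'$ of probability arbitrarily close to 1 such that, for large $n$, all $N\ge n$ and all $v\ge v_0$,*
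$$P\Big(\Omega'\cap\big\{\max_{n\le k\le N}kG(x_k)\ge v\big\}\Big)\le C_{\Omega'}e^{-v}\Big(1+\sum_{n\le k<N}r_k\Big).\tag{11}$$
*If $\sum r_n<\infty$, then $nG(x_n)$ has a finite limit almost surely.*

PROOF. Fix $0<a\le1$. Let $x=x_n$, $|x|\le\delta_n$ and $V=V_n=nG(x)$. Suppose first that $V\ge a$, and write
$$D=(n+1)G(x+\Delta_n)-V=G(x)+(n+1)G'(x)\Delta_n+R.$$
Here $\Delta_n=O(K_n/n)$. We claim that, uniformly,
$$\Delta_n=o(x),\qquad R=o(1),\qquad|D|\le o(1)+n^{-c}\sqrt V.\tag{12}$$
In the bounded case $G(x)=o(x)$ gives $nx\to\infty$, and (12) follows from $G'\to0$ and $xG''\to0$.

In the moment case (c) gives $G\le Cx^{1+\gamma}$. Hence $x\ge cn^{-1/(1+\gamma)}$ and $|G''|\le CG^{(\gamma-1)/(1+\gamma)}$. Integrating $G'G''$, we obtain $G'\le CG^{\gamma/(1+\gamma)}$. With $\epsilon_n=K_nn^{-\gamma/(1+\gamma)}$ we therefore have $|\Delta_n|\le C\epsilon_nx$, $|R|\le C\epsilon_n^2$ and $K_nG'\le C\epsilon_n\sqrt V$. This proves (12).

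By (b), $E_n|R|\le Cr/V$, and so $E_nR^2=o(r)$. By (c), $G'(x)\ge n^{-1/2-o(1)}$, so that $e_n=o(G')$. Also $G-MG'=O(r)=o(\sqrt r)$. Thus (5) and (a) yield
$$E_nD\le-\tfrac12G'^2-r+o(r)+Cr/V,\qquad E_nD^2\le G'^2+o(r).\tag{13}$$

Let $\psi_1,\psi_2$ be $C^2$ functions which vanish on $[0,2a]$, increase strictly thereafter, and equal $e^{\sqrt V}$ and $e^V$, respectively, for $V\ge3$. When using $\psi_2$ we assume $V\le\log^3n$.

If $V\ge v_0$, then (12) shows that $\psi_i''\le(1+o(1))\psi_i'(V)$ between $V$ and $V+D$. Taylor's formula and (13) give
$$E_n\psi_i(V+D)-\psi_i(V)\le-\tfrac12r(x)\psi_i'(V)\le-cr_n\psi_i'(V),$$
with $v_0$ independent of $a$. If $a\le V\le v_0$, the left side is at most $Cr(x)\le Cr_n$. If $V<a$, it is zero: use the monotonicity of $G$ and the deterministic bound (12) at the point $G^{-1}(a/n)$. Hence in every case
$$E_n\psi_1(V+D)\le\psi_1(V)+Cr_n,\qquad E_n\psi_2(V+D)\le(1-cr_n)\psi_2(V)+Cr_n.\tag{14}$$

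Multiply $\psi_1(V_n)$ by the indicator that $n_0,\dots,n$ are regular, where $n_0$ is large. Since $r_n\to0$, the supermartingale convergence theorem, applied after division by $n^2$, shows that $V_n=O(\log^2n)$ almost surely. If $\sum r_n<\infty$, it shows that $\psi_1(V_n)$ itself converges. As $a$ is arbitrary, $V_n$ then converges.

Let $\Omega_n$ be the event that each $k\in[n_0,n]$ is regular and has $V_k\le\log^3k$. The probability of $\Omega'=\bigcap_n\Omega_n$ tends to 1 as $n_0\to\infty$. By (14), $X_n=\psi_2(V_n)1_{\Omega_n}$ satisfies $E_nX_{n+1}\le(1-cr_n)X_n+Cr_n$, so $\sup EX_n<\infty$. The maximal inequality for the nonnegative supermartingale $X_k+C\sum_{k\le i<N}r_i$ now gives (11). ∎

For the lower estimate we need nearly optimal paths of short duration. In the next two lemmas we redefine $m$ to be $0$ on the negative half-line. The function $m(x)+C_0x$ remains nondecreasing.

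**LEMMA 3.** *Assume (I), (III) and (IV). For each $0<\eta<1$ there is $T$ such that the following holds for all $0<b\le\delta$, with $\rho=b^2/W_+(b)$.*

*(i) If $f$ is a path to $b$ with $I(f)\le2W_+(b)$, there is $s\in[-T\rho,0]$ such that $e^sW_+(f(s))\le\eta W_+(b)$ and $f\le C_\eta b$ on $[s,0]$.*

*(ii) There is an absolutely continuous $f$ with values in $[-2b,\delta]$ such that $f=-2b$ on $(-\infty,-T\rho]$, $f(0)=b$ and $I(f)\le(1+\eta)W_+(b)$.*

PROOF. (i) By (9) and (10), $\rho\le C$ and $f(t)\le(2e^{-t})^{1/\kappa}b$. Suppose that $e^tW_+(f(t))>\eta W_+(b)$ throughout $[-T\rho,0]$. Since $m^2\ge cW_+$, inequality (8) gives $T\rho\le C/\eta$. On this interval we then have $f\le C_\eta b$, and hence
$$m(f)\ge cW_+(f)/f\ge c_\eta W_+(b)/b.$$
A second use of (8) gives $c_\eta T\rho\,W_+(b)^2/b^2\le CW_+(b)$, that is, $T\le C_\eta$. So (i) holds for any larger $T$.

(ii) Take a path to $b$ of cost at most $(1+\eta/2)W_+(b)$. Choose $s$ by (i), with a small $\eta'$ in place of $\eta$, and put $z=f(s)$. Replace the part before $s$ by the solution of
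$$f'=m(f)+w,\qquad w=\frac{z+2b}{T'\rho},$$
leading from $-2b$ to $z$, preceded by the constant $-2b$. The ascent takes time at most $T'\rho$. Since $u\le2f'$ there, it costs at most
$$2e^s\Big(U(z)+\frac{(z+2b)^2}{T'\rho}\Big)\le\Big(C\eta'+\frac{C_{\eta'}}{T'}\Big)W_+(b).$$
Choose $\eta'$ small, then $T'$ large, and enlarge $T$ accordingly. ∎

**LEMMA 4.** *Assume (I)–(IV). Fix $\eta$, and let $T$ serve for both $W_+$ and $W_-$ in Lemma 3. Let $(n,b)$ run through a sequence along which $v=nW(b)\to\infty$ and $v\le2\log n$. Put $\rho=b^2/W(b)$, and let $n'$ be the largest integer with $\sum_{n'\le k<n}1/k\ge T\rho$. Then, far enough along the sequence, $n'\ge cn$, $n-n'\le Cn\rho$, and there is an event $\Gamma\in\mathcal F_n$ such that*
$$P(\Gamma\mid\mathcal F_{n'})\ge e^{-(1+\eta)^2v}.$$
*If $\Gamma$ occurs, $|x_{n'}|\le2b$, and $n',\dots,n$ are regular, then $|x_n|\ge(1-\eta)b$.*

PROOF. By symmetry let $W(b)=W_+(b)$. We have $K_nW(b)/b\to0$. In the bounded case this follows from (9), and in the moment case from $W(b)/b\le C(v/n)^{\gamma/(1+\gamma)}$. Consequently
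$$K_nb/\rho\to0,\qquad K_n/n=o(b),\qquad n\rho\to\infty,\qquad\rho/n=b^2/v.\tag{15}$$
Since $\rho\le C$, the assertions about $n'$ follow.

Take $f$ from Lemma 3(ii), with control $u$. Then $\int u^2\le CW(b)$ and $\int u\le Cb$. Since $f'\le u-m(f)$, also $f\le Cb$ and $\int m(f)\le Cb$.

Let $R\to\infty$ so slowly that $RK_nb/\rho\to0$, and put $\bar u=\min(u,Rb/\rho)$. Then $\int(u-\bar u)\le Cb/R=o(b)$. Define
$$t_k=-\sum_{k\le i<n}\frac1i,\qquad w_k=k\int_{t_k}^{t_{k+1}}\bar u\,dt\qquad(n'\le k<n),$$
with $t_n=0$. Then $K_n\max w_k\to0$. Since $k\sim ne^t$ uniformly on $[t_k,t_{k+1}]$, the Schwarz inequality gives $\frac12\sum w_k^2\le(1+\eta+o(1))v$.

Condition on $\mathcal F_{n'}$, and let $Q$ have density $\prod_k e^{-w_k\xi_k}/E_ke^{-w_k\xi_k}$. By (5), $\log E_ke^{-w_k\xi_k}=\frac12w_k^2(1+o(1))$. Under $Q$ the variable $-\xi_k$ has conditional mean $w_k(1+o(1))$ and conditional variance at most 2. Moreover $\sum k^{-2}\le Cb^2/v$ and $\sum w_k/k\le Cb$. Kolmogorov's inequality therefore provides an event $\Gamma$ with $Q(\Gamma)\ge1/2$ on which
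$$\max_l\Big|\sum_{k=n'}^l\frac{\xi_k+w_k}k\Big|=o(b),\qquad\log\frac{dQ}{dP}\le(1+\eta)v+o(v).$$
The second inequality proves the probability bound.

By (5) and (15), $\sum|e_k|/k=o(b)$. So, in the circumstances stated in the lemma,
$$x_{k+1}-x_k=-\frac{M(x_k)}k+\int_{t_k}^{t_{k+1}}u\,dt+\zeta_k,$$
where the sums of the $\zeta_k$ over intervals are uniformly $o(b)$. By (15) there is $\omega\to0$ such that $|x_{k+1}-x_k|\le\omega b$ and $\int_{t_k}^{t_{k+1}}u\le C\sqrt{W(b)/n}\le\omega b$.

Put $d_k=f(t_k)-x_k$, so that $d_{n'}\le0$. If $d_{k+1}>2\omega b$, then
$$x_k\le f(t)\le x_k+d_k+\omega b\qquad(t_k\le t\le t_{k+1}).$$
Hence $M(x_k)\le(1+o(1))\big[m(f(t))+C_0(d_k+\omega b)\big]$ on this interval, and
$$d_{k+1}-d_k\le\frac{2C_0(d_k+\omega b)}k+o(1)\int_{t_k}^{t_{k+1}}m(f)\,dt-\zeta_k.$$
Sum from the last index at which $d_k\le2\omega b$. Since $\sum1/k\le C$, Gronwall's inequality gives $d_n\le o(b)$. Thus $x_n\ge b-o(b)$. ∎

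**PROOF of Theorem 1.** Fix $\vartheta>1$ and put $N_j=\lceil\vartheta^j\rceil$, $J_j=[N_j,N_{j+1})$. For any positive $B_j\to0$ write $v_j=N_jW(B_j)$, and consider
$$\sum_j\frac{e^{-v_j}}{N_jB_j^2},\qquad Z=\limsup_j\ \max_{n\in J_j}\frac{|x_n|}{B_j}.\tag{16}$$
We first show that almost surely $Z\le1$ if the series converges, and $Z\ge1$ if it diverges.

*First case: the series converges.* Its terms are at least $ce^{-v_j}/v_j$, so $v_j\to\infty$. Fix $\varepsilon>0$. For $x\ge0$ put
$$G(x)=\frac\lambda\eta\int_{1-2\eta}^{1-\eta}W_+(zx)\,dz,$$
and let $G=0$ for $x<0$. Choose first $\lambda<1$ close to 1, and then $\eta$ small. By (9) we can arrange that $G((1+\varepsilon)x)\ge W_+(x)$.

We check the hypotheses of Lemma 2. With $w=W_+'(zx)$, the two parts of (7) give, for almost every $z$,
$$W_+(zx)+\tfrac\lambda2w^2\le\big(1-c(1-\lambda)\big)m(zx)w.$$
By (6), $m(zx)\le(1+C\eta)z\,m(x)$. Multiply by $\lambda$, average over $z$, and use Jensen's inequality. For small $\eta$ we obtain $G+\frac12G'^2\le(1-c)mG'$. Since $M\sim m$, this means that $r\asymp mG'$ near $0$. Furthermore
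$$G'(x)=\frac\lambda{\eta x^2}\int_{(1-2\eta)x}^{(1-\eta)x}zW_+'(z)\,dz\asymp\int_{1-2\eta}^{1-\eta}m(zx)\,dz,\qquad|G''(y)|\le\frac{Cm((1-\eta)y)}y.$$
Thus $G'\le Cm$, $G'(x)\le CG'(y)$ for $x\le y$, $cx^2\le G\le CxG'$, and $|G''(y)|\le Cm(x)/x$ for $|y-x|\le\eta x$. These facts give (a)–(c).

Drop the index $j$, and put $Y=NB\,m((1+\varepsilon)B)\ge cNB^2$. For large $j$ and $k\in J_j$ we have $z_k\le(1+\varepsilon)B$, because $v>v_0$. Therefore
$$1+\sum_{k\in J_j}r_k\le1+CN\,m((1+\varepsilon)B)^2\le C\,\frac{Y+Y^2}{NB^2}.$$
On the other hand, if $x_k\ge(1+\varepsilon)(1+2\varepsilon)B$, then (7) gives
$$kG(x_k)\ge NW_+((1+2\varepsilon)B)\ge v+c\varepsilon Y.$$
By (11), the probability that this happens on $\Omega'$ for some $k\in J_j$ is at most
$$C\,\frac{Y+Y^2}{NB^2}\,e^{-v-c\varepsilon Y}\le\frac{Ce^{-v}}{NB^2}.$$
The Borel–Cantelli lemma, and the same argument for $-x_k$, give $Z\le1$.

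The construction of $G$ did not use the convergence of the series. Taking $\varepsilon=1$ and $N=n$ in (11), we obtain for later use
$$P(|x_n|>2b)\to0\qquad\text{if }b\to0\text{ and }nW(b)\to\infty.\tag{17}$$

*Second case: the series diverges.* Put $\rho_j=B_j^2/W(B_j)=N_jB_j^2/v_j\le C$. After discarding indices and possibly enlarging $B_j$, which cannot increase $Z$, we may assume
$$v_j\to\infty,\qquad v_j\le2\log N_j,\qquad\sum_je^{-v_j}/\rho_j=\infty.\tag{18}$$
Indeed, if $v_j$ is bounded along a subsequence $j_i$, keep only this subsequence and enlarge $B_{j_i}$ until $v_{j_i}=\log i$. If $v_j\to\infty$, discard the indices with $v_j>2\log N_j$. Their terms in (16) are $O(1/N_j)$, since $W(B_j)\le B_j$ for large $j$.

Fix a small $\eta<\vartheta-1$, and define $B_j'$ by $N_jW(B_j')=(1+\eta)^{-3}v_j$. By (9),
$$(1+\eta)^{-3/\kappa}B_j\le B_j'\le B_j.$$
Apply Lemma 4 with $b=B_j'$ and $N_j\le n\le(1+\eta)N_j$. Each interval $(n',n]$ has length at most $CN_j\rho_j$, and its event $\Gamma$ has conditional probability at least $e^{-v_j}$. For each $j$ we can select at least $c/\rho_j$ disjoint intervals of this kind. They lie in $[cN_j,N_{j+1})$. Restricting $j$ to a suitable residue class modulo a large integer makes all the intervals disjoint and preserves (18).

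List the intervals in increasing order as $(n_i',n_i]$. Let $\Gamma_i$ be their events and $p_i$ the corresponding values of $e^{-v_j}$, so that $\sum p_i=\infty$. Let $D_i=\{|x_{n_i'}|\le2B_j'\}$. By (17), $P(D_i)\to1$.

It follows that $\sum p_i1_{D_i}=\infty$ almost surely. Otherwise this sum would be bounded on an event $F$ of positive probability, whereas $\sum p_iP(F\cap D_i)=\infty$. By Lévy's conditional Borel–Cantelli lemma, $\Gamma_i\cap D_i$ occurs infinitely often. Hence $Z\ge(1-\eta)(1+\eta)^{-3/\kappa}$, and $\eta\downarrow0$ gives $Z\ge1$.

We can now prove (2). Given $\varepsilon$, choose $\vartheta$ so close to 1 that, for large $j$, we have $N_{j+1}/N_j\le(1+\varepsilon)^\kappa$ and the $b_n$, $n\in J_j$, differ by a factor of at most $1+\varepsilon$. Then
$$\sum_{n\in J_j}(nb_n)^{-2}\asymp\frac1{N_jb_{N_j}^2}.$$
If the series in (2) converges for $L$, then by (9) the series (16) converges for $B_j=(1+\varepsilon)^2Lb_{N_j}$. So $\limsup|x_n|/b_n\le(1+\varepsilon)^3L$. If it diverges for $L$, then (16) diverges for $B_j=Lb_{N_j}/(1+\varepsilon)$, and the upper limit is at least $(1+\varepsilon)^{-2}L$. This proves (2).

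Finally let $b_n=W^{-1}(n^{-1}\log\tau_n)$. By (9), $c/k\le(ks_k)^{-2}=o(1)$ and $s_{2k}\ge cs_k$. Thus $\tau_n\to\infty$, $\tau_n=o(n)$ and $\tau_{2n}\le C\tau_n$. Using (9) again, we see that $b_n$ satisfies the hypothesis of (2), and that
$$s_n\le b_n\le s_n(\log\tau_n)^{1/\kappa}.$$
For $L>1$ the terms in (2) are at most $(\tau_n-\tau_{n-1})\tau_n^{-L^\kappa}$. For $L<1$ they are eventually at least $(\tau_n-\tau_{n-1})/\tau_n$. The first series converges and the second diverges, which proves (4). ∎

In the following explicit cases we restore $\sigma$.

**COROLLARY.** *If (I)–(III) hold and $M(x)/x\to\infty$, then $W_\pm(b)\sim2\sigma^{-2}\int_0^{\pm b}M$. In particular, under (I) and (II), the following hold almost surely for $a>0$.*

*If $M(x)\sim a|x|^\gamma\operatorname{sgn}x$ with $0<\gamma<1$, then*
$$\limsup\Big(\frac n{\log n}\Big)^{1/(1+\gamma)}|x_n|=\Big(\frac{(1-\gamma)\sigma^2}{2a}\Big)^{1/(1+\gamma)}.$$

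*If $M(x)\sim ax\log^\nu(1/|x|)$ with $\nu>0$, then*
$$\limsup\frac{n(\log n)^\nu x_n^2}{\log\log n}=\frac{2^\nu(1+\nu)\sigma^2}a.$$

PROOF. Let $\sigma=1$. Condition (IV) is automatic, and $W_+\le2U$ by Lemma 1. Every path satisfies $2f'm(f)\le\frac12u^2$. For a nearly optimal path to $b$, with $s$ from Lemma 3(i), this gives
$$2U(b)\le2e^sU(f(s))+I(f)+2\int_s^0e^tU(f)\,dt.$$
The first term is at most $C\eta W_+(b)$. The last is $o(I(f))$ by (8), because $U=o(m^2)$ at $0$. Hence $W_+\sim2U$. In the two examples $\tau_n\asymp n^{(1-\gamma)/(1+\gamma)}$ and $\tau_n\asymp(\log n)^{1+\nu}$, respectively, and (4) applies. ∎

*Remark 1.* The inequality $\le$ in (2) uses only $\limsup_{x\to0}\sigma^2(x)\le\sigma^2$, the value at $0$ included. For errors bounded by $K$ it therefore holds with $\sigma=K$ and no condition on the variance, as in [3].

*Remark 2.* Some regularity condition such as (III) is necessary. Take independent symmetric errors $\pm1$, and let $M(x)=x$ for rational $x$ and $M(x)=5x/2$ for irrational $x$. The iterates are all rational or all irrational, according to $x_1$. By the classical law, $\limsup\sqrt{n/\log\log n}\,|x_n|$ is $\sqrt2$ in the first case and $1/\sqrt2$ in the second. So no formula depending on $H$ alone can hold, although (I), (II) and (IV) are satisfied.

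*Remark 3.* The exponent $1+1/\gamma$ in (II) cannot be lowered. The first law in the Corollary implies that the $n$-th error is $O(n^{\gamma/(1+\gamma)}\log n)$. For independent identically distributed errors, the Borel–Cantelli lemma then forces all moments of order below $1+1/\gamma$ to be finite.

We turn to Theorem 2, whose hypotheses are assumed from now on, again with $\sigma=1$. We may use the moment case of (II) with $\gamma=1$, so that $K_n=n^\mu$ with $\mu<1/2$.

The function $h/M^2$ has logarithmic derivative $(1-2M')/M=o(1/|x|)$, so it is slowly varying on each side of $0$. Restricting the integral defining $A$ to the interval between $x$ and $Rx$, with $R$ arbitrarily large, we find that
$$q:=\frac{W_0}{2M^2}\to0\qquad(x\to0).$$
Differentiation gives $A'/A=-q/M$ and
$$MW_0'=(1+q)W_0,\qquad\frac{q'}q=\frac{1+q-2M'}M,\qquad W_0'^2\sim2qW_0,\qquad W_0''\sim q.\tag{19}$$
So $q$ is slowly varying and $W_0$ is regularly varying of index 2. By hypothesis $q(-x)\asymp q(x)$. With $q_n=q(s_n)=n^{-o(1)}$ we have
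$$\tau_n-\tau_{n-1}\asymp q_n/n\sim\log A(s_{n+1})-\log A(s_n).\tag{20}$$
Hence $\tau_n\to\infty$ if and only if $A(0+)=\infty$.

**LEMMA 5.** *Let $\lambda>1$, $\Psi(V)=\int_0^Vw^{-1/4}e^{\lambda w}dw$ and $F_n(x)=\Psi(nW_0(x))$. If $n$ is large, $|x_n|\le\delta_n$ and $nW_0(x_n)\le\log n$, then*
$$E_nF_{n+1}(x_{n+1}^*)\ge F_n(x_n)+cq_n/n,\qquad(n+1)W_0(x_{n+1}^*)\le nW_0(x_n)+1.$$

PROOF. The function $F_n$ is $C^1$. By (19), as $x\to0$ with $V=nW_0(x)$,
$$F_n''(x)=nq(x)\Psi'(V)\big(2\lambda V+\tfrac12\big)(1+o(1)),$$
uniformly in $n$. Slow variation gives $q(x)\ge cq_n\min(V^{1/4},V^{-1/4})$. Therefore, for small $x\ne0$,
$$q(x)\Psi'(V)(1+V)\ge cq_n,\qquad F_n''(x)\ge cnq_n.\tag{21}$$

Now let $x=x_n$, so that $|x|\le n^{-1/2+o(1)}$. By Taylor's formula the expected increment is $L_1+L_2$, where
$$L_1=F_{n+1}(x)-F_n(x)+F_{n+1}'(x)E_n\Delta_n,\qquad L_2=E_n\,\Delta_n^2\int_0^1(1-z)F_{n+1}''(x+z\Delta_n)\,dz.$$
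We have $E_n\Delta_n^2\sim n^{-2}$. At $x=0$ the term $L_1$ vanishes. Elsewhere (19) gives
$$L_1=\Psi'(V)\big[-qW_0+O(W_0n^{-1}\log n)+O(|e_nW_0'|)\big].\tag{22}$$
Fix $\nu$ with $1/2<\nu<1-\mu$.

If $|x|\ge n^{-\nu}$, then $\Delta_n/x=O(n^{-c})$, and $(n+1)W_0(x+z\Delta_n)-V=o(\min(V,1))$. Hence
$$L_2\sim\frac qn\Psi'(V)\Big(\lambda V+\frac14\Big).$$
Since $W_0\le Cqx^2$ and $|W_0'|\le Cq|x|$, the error terms in the bracket of (22) are $o(q/n)$. Thus $L_1+L_2\ge c(q/n)\Psi'(V)(1+V)\ge cq_n/n$.

If $|x|<n^{-\nu}$, then (21) gives $L_2\ge cq_n/n$. Here $V\le Cn^{1-2\nu}$ and $|W_0'|\le C\sqrt{V/n}$, so (22) gives $|L_1|\le CV^{1/4}/n=o(q_n/n)$. Also $(n+1)W_0(x+\Delta_n)=o(1)$. Both assertions follow in both cases. ∎

**PROOF of Theorem 2.** Let $0<\lambda<1$, and put $G=\lambda W_0$ for $x\ge0$ and $G=0$ for $x<0$. By (19), $r\sim\lambda(1-\lambda)qW_0$, conditions (a)–(c) of Lemma 2 hold, and $r_n\asymp q_n/n$. The same is true for the reflected process $-x_n$, because $W_0(-x)\asymp W_0(x)$. If $A(0+)<\infty$, then (20) and Lemma 2 show that $nW_0(x_n)$ converges.

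Let $A(0+)=\infty$, and let $N_j$ be the first $n$ with $\tau_n\ge e^j$. By (11) and (20), the probability that $\Omega'$ occurs and $kG(x_k)\ge(1+\varepsilon)j$ for some $k\in[N_j,N_{j+1}]$ is $O(e^{-\varepsilon j})$. Apply the Borel–Cantelli lemma on both sides of $0$, and let $\varepsilon\downarrow0$, $\lambda\uparrow1$. This shows that the upper limit is at most 1.

For the reverse inequality take $\lambda>1$ and a large $n_0$. Let $\Omega_n$ be the event that each $k\in[n_0,n]$ is regular and satisfies $kW_0(x_k)\le\lambda^{-2}\log\tau_k$. The sum
$$\sum_{n=n_0}^N1_{\Omega_n}\big(F_{n+1}(x_{n+1}^*)-F_n(x_n)\big)$$
telescopes. By Lemma 5 it is at most $\Psi(1+\lambda^{-2}\log\tau_N)\le C\tau_N^{1/\lambda}$, while its expectation is at least $cP(\Omega_N)(\tau_N-\tau_{n_0})$. Hence $P(\Omega_N)\to0$ for every large $n_0$. Since almost surely all large indices are regular, the upper limit is at least $\lambda^{-2}$. Letting $\lambda\downarrow1$ completes the proof. ∎

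For example, let $M(x)=x/2+ax/\log(1/|x|)$ near $0$, so that $h(x)\sim Cx^2\log^{4a}(1/|x|)$. Write $\log_k$ for the $k$-fold logarithm. Under (I) and (II), Theorem 2 gives almost surely
$$\limsup\frac{nx_n^2}{\log n\,\log_3n}=\frac{2\sigma^2}{1+4a}\quad\Big(a>-\frac14\Big),\qquad\limsup\frac{nx_n^2}{\log n\,\log_2n\,\log_4n}=2\sigma^2\quad\Big(a=-\frac14\Big).$$
For $a<-1/4$ the sequence $n(\log n)^{4a}x_n^2$ has a finite limit.

#### REFERENCES

[1] ROBBINS, H. and MONRO, S.: A stochastic approximation method, *Ann. Math. Statist.* **22** (1951), 400–407.

[2] BLUM, J. R.: Approximation methods which converge with probability one, *Ann. Math. Statist.* **25** (1954), 382–386.

[3] MAJOR, P.: A law of the iterated logarithm for the Robbins–Monro method, *Studia Sci. Math. Hungar.* **8** (1973), 95–102.

[4] GAPOSHKIN, V. F. and KRASULINA, T. P.: On the law of the iterated logarithm for stochastic approximation processes, *Theory Probab. Appl.* **19** (1975), 844–850.

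[5] HEYDE, C. C.: On martingale limit theory and strong convergence results for stochastic approximation procedures, *Stochastic Process. Appl.* **2** (1974), 359–370.

[6] KERSTING, G.: Almost sure approximation of the Robbins–Monro process by sums of independent random variables, *Ann. Probab.* **5** (1977), 954–965.

[7] KOVAL, V. and SCHWABE, R.: A law of the iterated logarithm for stochastic approximation procedures in $d$-dimensional Euclidean space, *Stochastic Process. Appl.* **105** (2003), 299–313.

[8] MOKKADEM, A. and PELLETIER, M.: The compact law of the iterated logarithm for multivariate stochastic approximation algorithms, *Stoch. Anal. Appl.* **23** (2005), 181–203.

[9] ZHANG, L.-X.: Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs, *Ann. Appl. Probab.* **26** (2016), 3630–3658.

[10] KERSTING, G.: A weak convergence theorem with application to the Robbins–Monro process, *Ann. Probab.* **6** (1978), 1015–1025.

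[11] KANIOVSKI, Yu. and PFLUG, G.: Non-standard limit theorems for urn models and stochastic approximation procedures, *Comm. Statist. Stochastic Models* **11** (1995), 79–102.

[12] PHAM, T., RINALDO, A. and SARKAR, P.: Time-uniform concentration bounds for iterative algorithms, arXiv:2511.18273 (2025).

[13] FREIDLIN, M. I. and WENTZELL, A. D.: *Random Perturbations of Dynamical Systems*, Springer, New York, 1984.

[14] WOODROOFE, M.: Normal approximation and large deviations for the Robbins–Monro process, *Z. Wahrsch. Verw. Gebiete* **21** (1972), 329–338.

[15] KOROSTELEV, A. P.: *Stochastic Recurrent Procedures: Local Properties* (in Russian), Nauka, Moscow, 1984.

[16] EINMAHL, U. and LI, D.: Some results on two-sided LIL behavior, *Ann. Probab.* **33** (2005), 1601–1624.

[17] DUPUIS, P. and WANG, H.: Subsolutions of an Isaacs equation and efficient schemes for importance sampling, *Math. Oper. Res.* **32** (2007), 723–757.
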